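# A Short Proof of the Global Convergence Guarantee for Two-Phase Training of Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Kawaguchi and Sun (2021) showed that a deep network can be trained to the global minimum of its loss by running any first-order method, perturbing the hidden parameters once, and then training the last layer. Their theorem assumes real analyticity and an expressivity condition, and it gives rates for both gradient descent and SGD. We prove the full theorem, with the same constants, in about a page and without auxiliary lemmas. The theorem on zero sets of multivariate analytic functions is replaced by one integral along segments, and both rates are read off one telescoping sum. We also give a short verification of the expressivity condition for fully-connected networks.

## 1 Introduction

Many convergence guarantees for deep networks require the features to stay close to their initial values. Kawaguchi and Sun (2021) avoided this restriction by splitting training into two phases, the first of which is unconstrained. Their main result, Theorem 1 of that paper, bounds the gap between the loss in the second phase and the minimum of the loss over *all* layers.

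The published proof uses four lemmas, an external theorem on analytic zero sets, and separate analyses of gradient descent and SGD. Standard convergence theorems can be cited to shorten it, but their proofs then become part of the argument. This paper shortens the argument with everything written out. Our contributions are as follows.

- We prove the main theorem at full strength, using only Tonelli's theorem, isolated zeros of analytic functions of one variable, the tangent inequality for convex functions, and elementary calculus and linear algebra.
- We use the point supplied by the expressivity condition as the center of a family of segments. This reduces the almost-sure rank statement to one line.
- We verify the expressivity condition for fully-connected networks with a single triangular matrix, in place of the two constructions in the original paper.

## 2 Related work

**Generic full rank.** Nguyen and Hein (2017) showed that a sufficiently wide analytic layer has a full-rank feature matrix for almost all weights. They exhibit one good parameter and then invoke the fact that a nonzero analytic function has a null zero set. Kawaguchi and Sun (2021) follow the same pattern and take the existence of a good parameter as their assumption. Kawaguchi, Zhang, and Deng (2022) study a different two-phase method, whose second phase trains hidden layers.

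**Zero sets of analytic functions.** Mityagin (2015), whom both rank arguments above cite, covers the zero set by regular zero sets of partial derivatives and applies the implicit function theorem. Arveson (2007, Proposition B.1) finds a nonvanishing derivative near each point, rotates coordinates, and slices locally by parallel lines. Another common proof is by induction on the dimension, as in Benaïm and Bichard (2024, Lemma 4.1).

**Convex optimization.** Telescoping the squared distance to a minimizer is the classical tool for online and stochastic gradient methods (Zinkevich 2003; Nemirovski et al. 2009). Combined with a descent inequality, it gives the $1/t$ rate for smooth functions (Beck and Teboulle 2009; Vandenberghe, lecture notes). Bansal and Gupta (2017) use one expansion of the squared distance in both the smooth and the nonsmooth setting. Garrigos and Gower (2023) collect short proofs of these results.

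**Relation to this paper.** The theorem and the overall plan, full rank followed by convexity, are those of Kawaguchi and Sun. The telescoping argument is the classical one just described. Integration along rays is also a standard device, and we claim no priority for it. What we contribute is a proof of this theorem with fewer steps. Section 6 lists the steps removed, relative to both the original proof and the shortest one we can assemble from the works above.

## 3 Model

Fix training data $(x_i,y_i)_{i=1}^n$ and a network with $H$ hidden layers, the last of width $m_H$. Write the parameters as $w=(u,V)$. The vector $u\in\mathbb R^p$ holds all hidden parameters, and the matrix $V\in\mathbb R^{(m_H+1)\times m_y}$ holds the output weights, with the bias as its last row. In the notation of Kawaguchi and Sun, $u=w_{(1:H)}$ and $\operatorname{vec}V=w_{(H+1)}$.

Let $h_X^{(H)}(u)\in\mathbb R^{n\times m_H}$ be the output of the last hidden layer on the training set, and put

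$$A(u)=[\,h_X^{(H)}(u),\ \mathbf 1_n\,].$$

The $i$-th row $a_i(u)$ of $A(u)$ may depend on all the inputs, as it does under batch normalization. With $\ell_i=\ell(\cdot,y_i)\ge0$, the network output and the training loss are

$$f_X(w)=A(u)V,\qquad \mathcal L(w)=\frac1n\sum_{i=1}^n\ell_i\big(a_i(u)V\big).$$

Norms and inner products are Euclidean for vectors and Frobenius for matrices.

## 4 Algorithm

The main theorem concerns the following instance of the Kawaguchi–Sun algorithm.

1. **First training phase.** Run any base algorithm for $\tau$ steps.
2. **Random perturbation.** Add an independent non-degenerate Gaussian vector $\delta$ to the hidden parameters. Call the result $w^\tau=(u^\tau,V^\tau)$.
3. **Second training phase.** For $t\ge\tau$, set $V^{t+1}=V^t-\eta_tg^t$ and $w^{t+1}=(u^\tau,V^{t+1})$.

Here $\eta_t\ge0$ is a scalar, and $g^t$ is an exact or stochastic gradient with respect to $V$. The original paper writes the same update with a learning-rate vector that is zero on the hidden coordinates.

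## 5 Theoretical analysis

This section states the assumptions and results. Complete proofs are in the Appendix.

### Expressivity condition

**Assumption 1.** The function $\varphi(u)=\det\big(A(u)A(u)^\top\big)$ is nonzero at some point $u_0\in\mathbb R^p$.

Note that $\varphi(u)\ne0$ exactly when $A(u)$ has rank $n$.

### Real analyticity

If $h_X^{(H)}$ is real analytic on $\mathbb R^p$, then so is $\varphi$, which is a polynomial in its entries. The restriction of $\varphi$ to any line is then real analytic as well. We need only one fact about such restrictions: *a real analytic function on $\mathbb R$ that is not identically zero has finitely many zeros in $[0,1]$.*

### Global convergence

**Assumption 2.** Each $\ell_i$ is convex and differentiable, and $\nabla\ell_i$ is Lipschitz with constant $L_\ell>0$.

As in the original statement, let $w^*$ be a global minimizer of $\mathcal L$ over all layers. Define

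$$F(V)=\mathcal L(u^\tau,V),\qquad Q=\operatorname*{argmin}_V F(V),$$

$$R^2=\min_{V\in Q}\|V-V^\tau\|^2,\qquad L_H=\frac{L_\ell}{n}\sum_{i=1}^n\|a_i(u^\tau)\|^2 .$$

The proof shows that $Q$ is almost surely nonempty. Expectations refer to the second phase, with $w^\tau$ given. Remark 1 in the Appendix covers the reading in which they also average over $w^\tau$.

**Theorem 1** (Kawaguchi and Sun 2021, Theorem 1). *Let Assumptions 1 and 2 hold, and let $h_X^{(H)}$ be real analytic. With probability one over $\delta$, the following hold for every $t>\tau$.*

*(i) (Gradient descent) If $g^k=\nabla F(V^k)$ and $\eta_k=1/L_H$ for all $k\ge\tau$, then*

$$\mathcal L(w^t)-\mathcal L(w^*)\le\frac{R^2L_H}{2(t-\tau)}.$$

*(ii) (SGD) Suppose that $\mathbb E[g^k\mid w^k]=\nabla F(V^k)$ and $\mathbb E\|g^k\|^2\le G^2$ for all $k\ge\tau$, and that the step sizes $\eta_k\ge0$ are deterministic. Let $t^*$ minimize $\mathcal L(w^k)$ over $\tau\le k\le t$. Then, whenever the denominator is positive,*

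$$\mathbb E[\mathcal L(w^{t^*})]-\mathcal L(w^*)\le\frac{R^2+G^2\sum_{k=\tau}^t\eta_k^2}{2\sum_{k=\tau}^t\eta_k}.$$

The original statement also assumes $H\ge2$, $\sum_k\eta_k^2<\infty$ and $\sum_k\eta_k=\infty$. The inequalities need none of these. The last two ensure that the bound in (ii) tends to zero.

### Example

Consider a fully-connected network with biases and the softplus activation $\sigma(z)=\ln(1+e^{\varsigma z})/\varsigma$, where $\varsigma>0$. Its map $h_X^{(H)}$ is a composition of real analytic maps, so only Assumption 1 has to be checked for the architecture.

**Theorem 2.** *If the inputs $x_1,\dots,x_n$ are distinct, every hidden layer has at least one neuron, and $m_H\ge n-1$, then Assumption 1 holds.*

This implies Theorem 2 of Kawaguchi and Sun, which asks for larger widths and for $\|x_i\|^2>x_i^\top x_j$ whenever $i\ne j$. The latter condition forces the inputs to be distinct. The stronger statement above is already contained in Nguyen and Hein (2017).

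## 6 Proof idea and key challenges

### Proof for general networks

The first task is to show that $\varphi$ vanishes only on a null set. If the space is sliced by parallel lines, $\varphi$ may vanish identically on some of them. Induction on the dimension, or a local search for a nonvanishing derivative, is then needed to deal with those lines. We instead use the lines through $u_0$. Each contains a point where $\varphi\ne0$, so there are no exceptional lines.

Once $A(u^\tau)$ has rank $n$, the last layer can produce any output matrix. The convex function $F$ therefore has minimum value $\mathcal L(w^*)$. Let $D_k$ be the amount by which step $k$ decreases the squared distance to the minimizer nearest to $V^\tau$. The partial sums of the $D_k$ are at most $R^2$, and each part of the theorem follows from a lower bound on $D_k$.

The table compares the proofs when all cited results are unfolded.

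| Task | Original proof | Assembled from Section 2 | This paper |
|---|---|---|---|
| Almost-sure full rank | Mityagin's theorem: multi-indices, implicit function theorem, countable covering | Induction on dimension, with Fubini and a treatment of exceptional slices | One integral, equation (1) |
| Decrease in one gradient step | Kronecker-product lemma, Lipschitz bound for $\nabla F$, descent lemma | Lipschitz bound for $\nabla F$, descent lemma | One scalar derivative, equation (4) |
| The two rates | Three-point identity for (i), separate recursion for (ii) | Classical telescoping argument, applied to each method | The same argument, written once, equation (3) |

The main saving is in the first row. In the last row the gain over the best textbook treatments is only one of presentation.

### Proof for fully-connected networks

A single neuron per layer keeps the inputs distinct, because softplus is injective. At large scale the last hidden layer acts like a ReLU layer, and ReLU units with ordered thresholds give a triangular feature matrix. The first observation is used by Nguyen and Hein (2017). The second is the interpolation construction of Zhang et al. (2017).

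## 7 Conclusion

The Kawaguchi–Sun guarantee follows from one integral along segments, one telescoping sum, and one derivative estimate. The architecture enters the proof only through the analyticity of $\varphi$ on lines through $u_0$. We have not treated Theorem 3 of the original paper, a separate result that trains all layers in the second phase under an additional rank-preservation hypothesis.

## References

Arveson, W. 2007. The probability of entanglement. arXiv:0712.4163.

Bansal, N.; and Gupta, A. 2017. Potential-function proofs for first-order methods. arXiv:1712.04581.

Beck, A.; and Teboulle, M. 2009. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences* 2(1): 183–202.

Benaïm, M.; and Bichard, A. 2024. Regularity of invariant densities for random switching between two linear ODEs in $\mathbb R^d$. arXiv:2406.17891.

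Garrigos, G.; and Gower, R. M. 2023. Handbook of convergence theorems for (stochastic) gradient methods. arXiv:2301.11235.

Kawaguchi, K.; and Sun, Q. 2021. A recipe for global convergence guarantee in deep neural networks. *AAAI*. arXiv:2104.05785.

Kawaguchi, K.; Zhang, L.; and Deng, Z. 2022. Understanding dynamics of nonlinear representation learning and its application. *Neural Computation* 34: 991–1018.

Mityagin, B. 2015. The zero set of a real analytic function. arXiv:1512.07276.

Nemirovski, A.; Juditsky, A.; Lan, G.; and Shapiro, A. 2009. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization* 19(4): 1574–1609.

Nguyen, Q.; and Hein, M. 2017. The loss surface of deep and wide neural networks. *ICML*. arXiv:1704.08045.

Vandenberghe, L. Gradient method. Lecture notes for ECE236C, UCLA.

Zhang, C.; Bengio, S.; Hardt, M.; Recht, B.; and Vinyals, O. 2017. Understanding deep learning requires rethinking generalization. *ICLR*.

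Zinkevich, M. 2003. Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

# Appendix

## A Proof of Theorem 1

**The last layer attains the global minimum.** Let $Z=\{v\in\mathbb R^p:\varphi(u_0+v)=0\}$, a closed set, and let $\lambda$ denote Lebesgue measure. For every $v$, the analytic function $s\mapsto\varphi(u_0+sv)$ is nonzero at $s=0$, so it has finitely many zeros in $[0,1]$. By Tonelli's theorem and the scaling $\lambda(s^{-1}Z)=s^{-p}\lambda(Z)$,

$$0=\int_{\mathbb R^p}\int_0^1\mathbf 1_Z(sv)\,ds\,dv=\int_0^1s^{-p}\lambda(Z)\,ds\ \ge\ \lambda(Z).\tag{1}$$

Given the first phase, $u^\tau$ has a density. Hence $\varphi(u^\tau)\neq0$ with probability one, and we work on this event.

Since $A(u^\tau)$ has rank $n$, the equation $A(u^\tau)V=f_X(w^*)$ has a solution. Thus $\min F=\mathcal L(w^*)$, and the closed set $Q$ is nonempty. Choose $V^*\in Q$ with $\|V^*-V^\tau\|=R$. As $F$ is convex,

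$$\Delta_k:=\mathcal L(w^k)-\mathcal L(w^*)=F(V^k)-F(V^*)\le\langle\nabla F(V^k),V^k-V^*\rangle.\tag{2}$$

**The telescoping sum.** Put $D_k=\|V^k-V^*\|^2-\|V^{k+1}-V^*\|^2$. Expanding the square and telescoping give

$$D_k=2\eta_k\langle g^k,V^k-V^*\rangle-\eta_k^2\|g^k\|^2,\qquad\sum_{k=\tau}^{j}D_k\le R^2\quad\text{for all }j\ge\tau.\tag{3}$$

**Proof of (i).** Fix $k$, and write $g=g^k$, $a_i=a_i(u^\tau)$ and $\psi(s)=F(V^k-sg)$. Then $\psi'(0)=-\|g\|^2$. For $s\ge0$, Assumption 2 and $\|a_ig\|\le\|a_i\|\|g\|$ give

$$\begin{aligned}\psi'(s)&=-\frac1n\sum_i\big\langle\nabla\ell_i(a_iV^k-s\,a_ig),\,a_ig\big\rangle\\&\le\psi'(0)+\frac{sL_\ell}{n}\sum_i\|a_ig\|^2\ \le\ -(1-sL_H)\|g\|^2.\end{aligned}\tag{4}$$

Integrating over $[0,1/L_H]$ yields $\Delta_{k+1}\le\Delta_k-\|g^k\|^2/(2L_H)$. In particular, $\Delta_k$ is nonincreasing. For $\tau\le k<t$, equations (2) and (3) now give

$$\frac{L_H}{2}D_k\ \ge\ \Delta_k-\frac{\|g^k\|^2}{2L_H}\ \ge\ \Delta_{k+1}\ \ge\ \Delta_t .$$

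Summing over these $k$ gives $(t-\tau)\Delta_t\le L_HR^2/2$.

**Proof of (ii).** Every $g^k$, and hence every $V^k$, is square integrable, so $D_k$ is integrable. Condition on $w^k$ in (3) and apply (2). For $\tau\le k\le t$ this gives

$$\mathbb E D_k\ \ge\ 2\eta_k\,\mathbb E\Delta_k-\eta_k^2G^2\ \ge\ 2\eta_k\,\mathbb E\Delta_{t^*}-\eta_k^2G^2 .$$

Summing over these $k$ gives $2\,\mathbb E\Delta_{t^*}\sum_{k=\tau}^t\eta_k\le R^2+G^2\sum_{k=\tau}^t\eta_k^2$. ∎

**Remark 1 (averaging over $w^\tau$).** Kawaguchi and Sun write $R^2$ with an expectation inside the minimum, which is redundant when $w^\tau$ is given. One may instead let $\mathbb E$ average over $w^\tau$ too, in both the hypotheses and the conclusions. In that case take any $V^*\in Q$ depending measurably on $u^\tau$, and put $R^2=\mathbb E\|V^*-V^\tau\|^2$, which we may assume finite. The sums in (3) have expectation at most $R^2$. Since $u^\tau$ is part of $w^k$, the matrix $V^k-V^*$ is still determined by $w^k$, so the proof of (ii) is unchanged. Part (i) holds along each trajectory with $\|V^*-V^\tau\|^2$ in place of $R^2$, and therefore also in expectation.

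**Remark 2 (losses without a minimizer).** For cross-entropy with one-hot labels, no minimizer $w^*$ exists. Full rank still gives $\inf F=\inf\mathcal L$. The rest of the proof applies to an arbitrary $V^*$, with $\Delta_k=F(V^k)-F(V^*)$ and $R=\|V^*-V^\tau\|$, because it never uses $\Delta_k\ge0$. Hence $\mathcal L(w^t)\to\inf\mathcal L$ in (i). Likewise, $\mathbb E\mathcal L(w^{t^*})\to\inf\mathcal L$ in (ii) when $\sum_k\eta_k=\infty$ and $\sum_k\eta_k^2<\infty$.

## B Proof of Theorem 2

Choose a vector $c$ outside the finitely many hyperplanes $(x_i-x_j)^\perp$, $i\ne j$, so that the numbers $c^\top x_i$ are distinct. Pass $c^\top x$ through one neuron in each of the first $H-1$ layers, applying $\sigma$ each time. Since $\sigma$ is strictly increasing, the resulting values $s_i$ are distinct. Relabel the samples so that $s_1<\dots<s_n$.

For $1\le j\le n-1$, let neuron $j$ of layer $H$ read this scalar with weight $\alpha>0$ and bias $-\alpha s_j$. Set all unused parameters to zero. On sample $i$, neuron $j$ outputs $\sigma(\alpha(s_i-s_j))$, and

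$$\frac{\sigma(\alpha(s_i-s_j))}{\alpha}\longrightarrow\max(s_i-s_j,0)\qquad\text{as }\alpha\to\infty .$$

Form the $n\times n$ matrix whose columns are $\mathbf 1_n$ followed by these $n-1$ columns of $A$, each divided by $\alpha$. It converges to a lower triangular matrix with nonzero diagonal entries $1,\ s_2-s_1,\ \dots,\ s_n-s_{n-1}$. Its determinant is therefore nonzero for large $\alpha$. For such $\alpha$, the matrix $A$ has rank $n$, which is Assumption 1. ∎
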